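# Efficient Multifidelity Likelihood-Free Inference with Arbitrarily Many Simulations per Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Many likelihood-free methods weight a parameter value by a nonlinear function of $K$ independent simulations. Existing multifidelity weightings treat these simulations as one batch, which is either left at low fidelity or repeated in full at high fidelity. However, a large batch resolves even a small bias in the low-fidelity model, and the saving can then disappear. We show that this loss is avoidable. If the coupled models have discrepancy at most $\gamma$ for a single simulation, then $2K$ low-fidelity simulations and an average of $2\gamma K$ high-fidelity simulations can replace the batch, with no added bias and no increase in variance. This holds for every $K$ and every square-integrable weighting. We determine the best possible worst-case efficiency exactly, and find that it does not depend on $K$. The new weighting can be estimated in linear time for positive-definite kernels. For black-box weightings, we identify the order of the exponent in the number of evaluations required.

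## 1 Introduction

When the likelihood of a stochastic model is intractable, Bayesian inference proceeds by comparing simulations with data. Often, each comparison needs many simulations. If the data record $K$ independent cells or patients, then approximate Bayesian computation (ABC) simulates $K$ individuals before making one acceptance decision. Similarly, a synthetic likelihood uses $K$ simulations to estimate a mean and covariance.

Multifidelity methods reduce this burden by means of a cheap approximate model. Lazy ABC (Prangle, 2016) abandons unpromising simulations early. Multifidelity ABC (Prescott and Baker, 2020) makes a low-fidelity decision and occasionally corrects it. Prescott, Warne and Baker (2021) extended this correction to any weighting $\omega(y_1,\dots,y_K)$, and derived its optimal frequency. Later developments include multilevel estimation (Warne et al., 2022) and pre-filtering (Cao et al., 2026).

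In these methods, the unit of high-fidelity work is a complete input to $\omega$. The saving therefore depends on how well the two models agree on a whole batch, and this agreement deteriorates as $K$ grows. It is natural to ask how many of the $K$ high-fidelity simulations are really needed. If $\omega$ is an average, its terms can be corrected separately. For a general weighting, the question does not appear to have been considered.

In this paper, we show that agreement on a single simulation is sufficient. We replace each $y_k$ by a random signed measure, and integrate $\omega$ against the product of these measures. Let $c_{\rm lo}$ and $c_{\rm hi}$ be the costs of one simulation, and let $\gamma$ bound the discrepancy of Definition 1. For every $K$ and $\omega$, the product of simulation cost and variance can be reduced to the fraction

$$\min\Big\{1,\ \big(\sqrt{(1-\gamma)c_{\rm lo}/c_{\rm hi}}+\sqrt\gamma\big)^2\Big\}$$

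of its high-fidelity value. No unbiased sequential procedure can guarantee a smaller fraction.

This expression has the form known for multifidelity estimation of a single mean (Peherstorfer et al., 2016). Closely related work on nonlinear functions includes the active U-statistics of Wang et al. (2026), which are analysed asymptotically for a fixed kernel, and multilevel methods for thresholded sample means (Haji-Ali et al., 2022). Our main bound is non-asymptotic, is uniform in $K$, and requires neither smoothness nor symmetry.

Several of the ingredients are established. Kuntz et al. (2022) integrate against products of empirical measures, and Quiroz et al. (2021) multiply signed control-variate estimates. Our variance calculation uses the decomposition of Hoeffding (1948), with the tensorisation argument familiar from maximal correlation (Witsenhausen, 1975). It has an information-theoretic counterpart in comparisons of erasures with noise (Samorodnitsky, 2016; Polyanskiy and Wu, 2017), which Ben-David and Blais (2020) applied to query complexity. Our black-box lower bound adapts their approximate indexing construction. Signed mixtures and Richardson extrapolation are also used for quantum error mitigation (Temme et al., 2017).

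### 1.1 Outline

Section 2 fixes notation and bounds the performance of batch corrections. Section 3 introduces the product weighting and contains the main results. Section 4 considers its evaluation, and treats couplings that are close only in mean square. We give an explicit example in Section 5 and discuss limitations in Section 6. The longer proofs are collected in Appendix A.

## 2 Likelihood-free inference with batches of simulations

### 2.1 Weightings and performance

We suppress the parameter, $\theta$, whenever it is fixed. A *multifidelity model* is the joint law of two latent states, $(x_{\rm lo},x_{\rm hi})$. Simulating $x_{\rm lo}$ costs $c_{\rm lo}>0$. Simulating $x_{\rm hi}$, either alone or conditionally on $x_{\rm lo}$, costs $c_{\rm hi}>0$. Both costs are constant.

An output $y\in\mathcal Y$ is drawn from a known observation kernel, $h(\cdot\mid x)$. The noise-free case, $y=x$, is included. We write

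$$H_{\rm lo}=h(\cdot\mid x_{\rm lo}),\qquad H_{\rm hi}=h(\cdot\mid x_{\rm hi}),$$

so that the output distributions are $f_{\rm lo}=\mathbf E(H_{\rm lo})$ and $f_{\rm hi}=\mathbf E(H_{\rm hi})$. The integral of a function $a$ against a measure $\nu$ is denoted $\nu[a]$, and its variance under $f_{\rm hi}$ is $\mathrm{Var}_{\rm hi}(a)$. All functions are measurable.

A *weighting* is a function $\omega:\mathcal Y^K\to\mathbb R$ that is square-integrable under $f_{\rm hi}^{\otimes K}$. Its mean under this law is the approximate likelihood, $L_{\rm hi}$, and its variance is $v_{\rm hi}$.

Given a prior $\pi$, we seek the mean, $\bar G$, of a function $G(\theta)$ under the density proportional to $\pi L_{\rm hi}$. Importance sampling draws $\theta\sim q$ and assigns it the weight $\hat\omega\,\pi(\theta)/q(\theta)$, where $\hat\omega$ has conditional mean $L_{\rm hi}(\theta)$. Following Prescott, Warne and Baker (2021), we measure performance by

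$$\mathcal J=\mathbf E(C)\int \frac{\pi(\theta)^2}{q(\theta)}\,\Delta(\theta)^2\,\mathbf E(\hat\omega^2\mid\theta)\,\mathrm d\theta, \tag{1}$$

where $\Delta=G-\bar G$ and $C$ is the simulation cost of one iteration. This quantity is proportional to the asymptotic variance of the posterior estimate at a given budget. We write $\mathcal J_{\rm hi}$ for its value when $\hat\omega$ is $\omega$ evaluated on one high-fidelity batch. As in that work, $C$ counts simulations only. The remaining computation is the subject of Section 4.

### 2.2 Comparing the two models

**Definition 1.** A model has *discrepancy at most* $\gamma$ if, for every bounded $a:\mathcal Y\to\mathbb R$,

$$\mathbf E\big((H_{\rm hi}[a]-H_{\rm lo}[a])^2\big)\le\gamma\,\mathrm{Var}_{\rm hi}(a). \tag{2}$$

We denote the class of such models by $\mathcal M_\gamma$, and always take $0<\gamma<1$.

This definition involves neither $K$ nor $\omega$. We will also use the divergence $\chi=\chi^2(f_{\rm lo}\,\|\,f_{\rm hi})$, which is the least constant such that

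$$(f_{\rm hi}[a]-f_{\rm lo}[a])^2\le\chi\,\mathrm{Var}_{\rm hi}(a) \tag{3}$$

for all bounded $a$. Jensen's inequality gives $\chi\le\gamma$. Both inequalities extend to complex functions, with squared moduli, on adding real and imaginary parts.

#### 2.2.1 Example: Rare disagreement

Consider the noise-free case. Suppose that, for every set $A$, both $\mathbf P(y_{\rm lo}\ne y_{\rm hi},\,y_{\rm lo}\in A)$ and $\mathbf P(y_{\rm lo}\ne y_{\rm hi},\,y_{\rm hi}\in A)$ are at most $pf_{\rm hi}(A)$. Centring $a$ and using $(u-v)^2\le2u^2+2v^2$ on the event of disagreement shows that (2) holds with $\gamma=4p$.

#### 2.2.2 Example: Measurement noise

Let $h(\cdot\mid x)=\mathcal N(x,\tau^2I)$. The Cauchy–Schwarz inequality bounds $(H_{\rm hi}[a]-H_{\rm lo}[a])^2$ by the variance of $a$ under $H_{\rm hi}$, multiplied by $\chi^2(H_{\rm lo}\,\|\,H_{\rm hi})$. Hence (2) holds whenever, almost surely,

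$$\mathbf E\big(e^{\|x_{\rm hi}-x_{\rm lo}\|^2/\tau^2}-1\ \big|\ x_{\rm hi}\big)\le\gamma.$$

In this case the latent states need never coincide.

### 2.3 Correcting whole batches

The weighting of Prescott, Warne and Baker (2021) is

$$\omega_{\rm batch}=\omega_{\rm lo}+\frac1\mu\sum_{i=1}^M(\omega_{{\rm hi},i}-\omega_{\rm lo}).$$

Here $\omega_{\rm lo}$ is any function of $\theta$ and a low-fidelity batch, $\mathbf y_{\rm lo}$, with mean $L_{\rm lo}(\theta)$. The number $M$ is Poisson with mean $\mu(\theta,\mathbf y_{\rm lo})$, and each $\omega_{{\rm hi},i}$ requires $K$ coupled high-fidelity simulations.

**Proposition 2.** *For every coupling, importance distribution and mean function,*

$$\mathcal J_{\rm batch}\ge Kc_{\rm hi}\Big(\int|\Delta|\,|L_{\rm hi}-L_{\rm lo}|\,\pi\,\mathrm d\theta\Big)^2. \tag{4}$$

*Proof.* Put $\eta=\mathbf E((\omega_{\rm hi}-\omega_{\rm lo})^2\mid\theta,\mathbf y_{\rm lo})$ and $\Delta_q=\Delta\pi/q$. Theorem 5 of the cited paper states that

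$$\mathcal J_{\rm batch}=\big(Kc_{\rm lo}+Kc_{\rm hi}\mathbf E(\mu)\big)\big(V+\mathbf E(\Delta_q^2\eta/\mu)\big)$$

for a constant $V\ge0$. By Cauchy–Schwarz, this is at least $Kc_{\rm hi}\big(\mathbf E(|\Delta_q|\sqrt\eta)\big)^2$. Jensen's inequality gives $\mathbf E(\sqrt\eta\mid\theta)\ge|L_{\rm hi}-L_{\rm lo}|$. ∎

As $K$ grows, the two likelihoods can concentrate on different parameter values. The bound (4) is then comparable to the cost of high-fidelity inference, however cheap the low-fidelity model is. Section 5 gives an example.

## 3 Multifidelity inference

### 3.1 The product weighting

We apply the multifidelity correction to the distribution of each input of $\omega$.

**Definition 3.** Fix an integer $n\ge1$ and a probability $\mu\in(0,1]$. For $n$ independent coupled pairs and independent $B_i\sim\mathrm{Bernoulli}(\mu)$, define the signed measure

$$\xi=\frac1n\sum_{i=1}^n\Big(H_{{\rm lo},i}+\frac{B_i}{\mu}(H_{{\rm hi},i}-H_{{\rm lo},i})\Big). \tag{5}$$

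Given independent copies $\xi_1,\dots,\xi_K$, the *product weighting* is

$$\omega_\otimes=\int\omega(y_1,\dots,y_K)\,\xi_1(\mathrm dy_1)\cdots\xi_K(\mathrm dy_K). \tag{6}$$

> **Algorithm 1.** Product weighting at a parameter value $\theta$.
>
> For $k=1,\dots,K$:
> 1. Simulate $n$ low-fidelity states.
> 2. For each one independently, with probability $\mu$, simulate a coupled high-fidelity state.
> 3. Form $\xi_k$ by (5).
>
> Return $\omega_\otimes$, given by (6).

The expected cost of Algorithm 1 is $Kn(c_{\rm lo}+\mu c_{\rm hi})$.

### 3.2 Accuracy of the product weighting

**Proposition 4.** *We have $\mathbf E(\omega_\otimes)=L_{\rm hi}$ for every model if $\omega$ is bounded, and for every weighting if the model is in $\mathcal M_\gamma$.*

*Proof.* We have $\mathbf E(\xi)=f_{\rm hi}$, and the variation measure satisfies $\mathbf E(|\xi|)\le f_{\rm hi}+2f_{\rm lo}$. By independence and Fubini's theorem, it suffices that $\omega$ be integrable under $(f_{\rm hi}+2f_{\rm lo})^{\otimes K}$. This is clear for bounded $\omega$. In $\mathcal M_\gamma$ we have $\chi<\infty$, so this measure has a square-integrable density with respect to $f_{\rm hi}^{\otimes K}$, and Cauchy–Schwarz applies. ∎

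Importance sampling with $\omega_\otimes$ therefore targets the high-fidelity posterior expectation.

### 3.3 Comparing performance

The total variation of the product measure in (6) can grow exponentially with $K$. Nevertheless, the variance of $\omega_\otimes$ is controlled by the single number

$$\kappa=\frac{1-\gamma+\gamma/\mu}{n}. \tag{7}$$

**Theorem 5.** *Suppose that the model is in $\mathcal M_\gamma$ and that $\kappa\le1$. Then, for every $K$ and every weighting,*

$$\mathrm{Var}(\omega_\otimes)\le\kappa\,v_{\rm hi}.$$

The proof shows that the variance of an interaction between $j$ inputs of $\omega$ is multiplied by at most $\kappa^j$. The threshold is essential. If a centred function $a$ has $\mathrm{Var}(\xi[a])=\lambda\mathrm{Var}_{\rm hi}(a)$ with $\lambda>1$, then the variance of $\omega=\prod_ka(y_k)$ is multiplied by $\lambda^K$. In the noise-free case, this can happen for the obvious choice $n=1$. One extra low-fidelity simulation per input is enough to prevent it.

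**Corollary 6.** *Suppose that the model is in $\mathcal M_\gamma$ for every $\theta$, and take $n=2$ and $\mu=\gamma$. For all $K$, $\omega$, $\pi$, $q$ and $G$, the product weighting has performance*

$$\mathcal J_\otimes\le2\Big(\frac{c_{\rm lo}}{c_{\rm hi}}+\gamma\Big)\mathcal J_{\rm hi}.$$

*Proof.* Here $\kappa=1-\gamma/2$. Proposition 4 and Theorem 5 give $\mathbf E(\omega_\otimes^2\mid\theta)\le L_{\rm hi}^2+v_{\rm hi}$. Substitute this bound and the cost, $2K(c_{\rm lo}+\gamma c_{\rm hi})$, into (1). ∎

We emphasise that $K\chi$ may be arbitrarily large. The low-fidelity and high-fidelity batch distributions can be almost mutually singular.

Because Theorem 5 holds for all weightings, it also compares the information in the two sets of simulations.

**Corollary 7.** *Let the model be drawn from any prior on $\mathcal M_\gamma$, with $h$ fixed, and let $U$ be any function of the model. Let $\mathbf z$ record all simulations made by Algorithm 1, with $\kappa\le1$, and let $\mathbf y$ be a batch of $K$ high-fidelity outputs. Then the mutual informations satisfy $I(U;\mathbf z)\ge I(U;\mathbf y)$.*

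*Proof.* By Theorem 1 of Makur and Polyanskiy (2018), it suffices to show that, for any two priors, the $\chi^2$-divergence between the resulting laws of $\mathbf z$ is at least that between the laws of $\mathbf y$. Recall that

$$1+\chi^2(\nu\,\|\,\nu')=\sup_{\omega\text{ bounded}}\big(2\nu[\omega]-\nu'[\omega^2]\big).$$

Replacing $\omega(\mathbf y)$ by $\omega_\otimes(\mathbf z)$ preserves the mean and does not increase the second moment. This holds under every model in $\mathcal M_\gamma$, and hence under both priors. ∎

### 3.4 Optimal performance

We now compare Algorithm 1 with all other ways of using the two simulators. A *procedure* is a randomised sequential algorithm with finite expected cost. At each step it may simulate a new low-fidelity state, a new uncoupled high-fidelity state, or a conditionally independent high-fidelity state coupled to any earlier low-fidelity state. On stopping, it returns a number $\hat\omega$. It is *exact* if $\mathbf E(\hat\omega)=L_{\rm hi}$ throughout $\mathcal M_\gamma$. Define

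$$c_\gamma=\big(\sqrt{(1-\gamma)c_{\rm lo}}+\sqrt{\gamma c_{\rm hi}}\big)^2,\qquad c^\star=\min\{c_\gamma,c_{\rm hi}\}.$$

**Theorem 8.** *Fix any $K\ge1$.*

*(a) For every $h$ and every bounded $\omega$, there is an exact procedure such that*

$$\mathbf E(C)\,\mathrm{Var}(\hat\omega)\le Kc^\star v_{\rm hi}\quad\text{throughout }\mathcal M_\gamma. \tag{8}$$

*If $c_\gamma<c_{\rm hi}$, we may take Algorithm 1 with*

$$\mu^\star=\sqrt{\frac{\gamma c_{\rm lo}}{(1-\gamma)c_{\rm hi}}}$$

*and any $n$ for which $\kappa\le1$.*

*(b) There are a kernel $h$ and an ABC weighting $\omega$ for which no exact procedure satisfies (8) with a smaller constant in place of $c^\star$.*

The weighting in part (b) is a simple average. Thus, in terms of worst-case simulation cost, no nonlinear function of $K$ simulations is harder than a mean.

## 4 Multifidelity implementation

Expanding (6) directly gives exponentially many terms. In this section we describe when that calculation can be avoided.

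### 4.1 Positive-definite kernels

Suppose that $\omega=g(\sum_ks(y_k)-s_0)$ for a summary statistic $s:\mathcal Y\to\mathbb R^d$. Let $g(z)=\int e^{\mathrm it\cdot z}\nu(\mathrm dt)$ be the real characteristic function of a distribution $\nu$ that we can sample. This includes the Gaussian and exponential ABC kernels, with any bandwidth and in any dimension.

**Proposition 9.** *Draw $t_1,\dots,t_R$ independently from $\nu$, and put*

$$\hat\omega=\frac1R\sum_{r=1}^R\mathrm{Re}\Big(e^{-\mathrm it_r\cdot s_0}\prod_{k=1}^K\xi_k[e^{\mathrm it_r\cdot s}]\Big).$$

*Under the hypotheses of Theorem 5, $\mathbf E(\hat\omega)=L_{\rm hi}$ and $\mathrm{Var}(\hat\omega)\le\kappa v_{\rm hi}+1/R$.*

*Proof.* Given the $\xi_k$, the summands are independent with mean $\omega_\otimes$. Theorem 5 with $K=1$, applied to real and imaginary parts, gives $\mathbf E|\xi[e^{\mathrm it\cdot s}]|^2\le1$. Each summand therefore has second moment at most one. The law of total variance completes the proof. ∎

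In the noise-free case, this calculation takes $O(RnKd)$ operations. The number of frequencies needed for a given additive error depends on neither $K$ nor $d$.

### 4.2 Couplings that are close in mean square

Without observation noise, (2) can fail for outputs that are close but never equal. For ABC based on sample means, a weaker condition gives the same efficiency in the limit of large $K$.

Consider a noise-free model, and let $s$ have finite second moments at both fidelities. Let $s(y_{\rm hi})$ have mean $\bar s_{\rm hi}$ and nonsingular covariance $\Sigma$. In place of (2), assume only that

$$\mathbf E\big((s(y_{\rm hi})-s(y_{\rm lo}))(s(y_{\rm hi})-s(y_{\rm lo}))^T\big)\preceq\gamma\Sigma. \tag{9}$$

Consider the weightings

$$\omega=g\Big(\sqrt K\Big(\frac1K\sum_ks(y_k)-s_{0,K}\Big)\Big), \tag{10}$$

where $u_K=\sqrt K(\bar s_{\rm hi}-s_{0,K})$ converges to some $u$. We take $g$ to be bounded, integrable and almost everywhere continuous, which allows the usual ABC indicator. By the central limit theorem, $v_{\rm hi}\to v=\mathrm{Var}(g(u+Z))$, where $Z\sim\mathcal N(0,\Sigma)$.

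Given $\delta\in(0,1)$, obtain $g_1$ by restricting the Fourier transform of $g$ to a centred ball, large enough that $\int(g-g_1)^2\le\delta^2$. Let $\omega_1$ be (10) with $g_1$ in place of $g$. Using an independent $B\sim\mathrm{Bernoulli}(\delta)$, and a fresh high-fidelity batch $\mathbf y$ when $B=1$, define

$$\hat\omega=(\omega_1)_\otimes+\frac B\delta(\omega-\omega_1)(\mathbf y). \tag{11}$$

**Theorem 10.** *The weighting (11) has mean $L_{\rm hi}$ for every $K$, and expected cost $K\big(n(c_{\rm lo}+\mu c_{\rm hi})+\delta c_{\rm hi}\big)$. If (9) holds and $\kappa\le1$, then*

$$\limsup_{K\to\infty}\mathrm{Var}(\hat\omega)\le\kappa\big(\sqrt v+\delta\sqrt\phi\big)^2+\delta\phi,\qquad\phi=\det(2\pi\Sigma)^{-1/2}.$$

Taking $\mu=\mu^\star$ and $\delta$ small recovers the constant in Theorem 8(a) to any accuracy. The construction does not require knowledge of the bias of the low-fidelity summaries.

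### 4.3 Black-box weightings

Suppose now that we can only evaluate $\omega$ at chosen points and sample from $h$. The saving in simulations survives, at a price that depends on the divergence $\chi$ in (3). Any known upper bound can be used for $\chi$.

**Theorem 11.** *Let $0\le\omega\le1$, $\gamma\le\mu<1$ and $0<\delta<1$. There is an exact procedure that uses at most $64K$ low-fidelity simulations and, on average, $64\mu K$ high-fidelity simulations. On every model in $\mathcal M_\gamma$ satisfying (3), its variance is at most $v_{\rm hi}+4\delta^2$. The number of evaluations of $\omega$ is at most*

$$\exp\Big(C_0\Big(K\chi+\log\frac2{\mu\delta}\Big)\log\frac2\mu\Big),$$

*where $C_0$ is an absolute constant.*

The procedure shrinks the corrections in (5) until each $\xi_k$ is a probability measure, and then extrapolates back to the full correction. The next result shows that exponential dependence on $K\chi$ is necessary, even for biased procedures.

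**Theorem 12.** *Let $0<\alpha<1$ and $0<p\le1/4$. Put $\beta=(1-\alpha)/4$ and $\varrho=\exp(-\beta^2Kp^2/2)$, and suppose that $\varrho\le\beta^2/16$. There is a finite family of noise-free models, each paired with an indicator weighting, such that:*

*(a) every member has discrepancy at most $3p$, divergence $\chi=p^2/(1-p^2)$, and $v_{\rm hi}\le2\varrho$;*

*(b) any procedure that, on every member, uses at most $\alpha K$ high-fidelity simulations on average and at most $\varrho^{-1/2}$ evaluations of $\omega$ has mean squared error at least $\beta/10$ on some member.*

*The number of low-fidelity simulations is unrestricted.*

Fix $\alpha$ and take $3p\le\alpha/64$. Theorem 11 then applies with $\mu=\alpha/64$. Hence, to attain a small fixed error with a fraction $\alpha$ of the high-fidelity simulations, the logarithm of the worst-case number of evaluations has order $K\chi$ when $K\chi$ is large.

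The same construction shows that independence is needed for the saving in Theorem 5.

**Corollary 13.** *Fix $\alpha$ and $p$ as above, and let $K$ be sufficiently large. There are a known weighting and a family of two-stage models, with $K$ simulations per stage and the second stage depending on the first, such that:*

*(a) each simulator has discrepancy at most $3p$ at every input, and one high-fidelity run estimates $L_{\rm hi}$ with variance at most $3\varrho$;*

*(b) any procedure using at most $\alpha K$ high-fidelity simulations on average, at inputs of its choice and with unlimited computation, has mean squared error at least $\beta/10$ on some member.*

## 5 Example: A population of cells

We use a tractable model so that the comparison can be made exactly. Each of $K$ cells responds to a stimulus with probability $\theta$, and $y\in\{0,1\}$ records the response. The low-fidelity model misses each response with probability $p=1/400$, and is otherwise correct. We take $c_{\rm lo}/c_{\rm hi}=0.01$, the prior $\mathrm U(1/4,3/4)$, and $G(\theta)=\theta$. The discrepancy is $p/(1-\theta)$, so we may take $\gamma=0.01$.

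Suppose that half of the observed cells respond. We use the ABC weighting $\omega=\mathbf I(|\bar y-1/2|\le\epsilon)$, where $\bar y$ is the simulated fraction of responses and $0<\epsilon\le p/4$ is fixed. By symmetry, $\bar G=1/2$.

### 5.1 Batch corrections

As $K\to\infty$, the likelihood $L_{\rm hi}$ converges almost everywhere to the indicator of $A=[1/2-\epsilon,1/2+\epsilon]$. Since $(1-p)(1/2+\epsilon)<1/2-\epsilon$, the same weighting on a low-fidelity batch has $L_{\rm lo}\to0$ on $A$. Applying Cauchy–Schwarz to (1) gives

$$\inf_q\mathcal J_{\rm hi}=Kc_{\rm hi}\Big(\int|\Delta|\sqrt{L_{\rm hi}}\,\pi\,\mathrm d\theta\Big)^2.$$

By Proposition 2 and dominated convergence,

$$\liminf_{K\to\infty}\frac{\inf_{q,\mu}\mathcal J_{\rm batch}}{\inf_q\mathcal J_{\rm hi}}\ge1.$$

Thus, optimally tuned batch corrections give no asymptotic saving, although the models agree on more than $99.8\%$ of cells on average.

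### 5.2 Product weighting

With $n=2$ and $\mu=0.01$, Corollary 6 gives

$$\mathcal J_\otimes\le\mathcal J_{\rm hi}/25$$

for every $K$, $\epsilon$ and $q$. To evaluate the weighting, put $r_k=\xi_k(\{1\})$. Then $\omega_\otimes$ is the sum of the coefficients of $z^j$, over $|j/K-1/2|\le\epsilon$, in

$$\prod_{k=1}^K(1-r_k+r_kz).$$

Each $r_k$ lies in $\{0,\tfrac12,1,50,50\tfrac12,100\}$. Grouping equal factors and using a fast Fourier transform takes $O(K\log K)$ arithmetic operations.

## 6 Discussion

We have shown that the multifidelity saving available for one simulation is available for any weighting of any number of independent simulations. The proof of Theorem 5 uses only that the $\xi_k$ are independent, have unit mass and the correct mean, and satisfy $\mathrm{Var}(\xi_k[a])\le\kappa\mathrm{Var}_{\rm hi}(a)$. It therefore also applies to inputs with different distributions, to correction probabilities that depend on $x_{\rm lo}$, and to several low-fidelity models, whenever this inequality holds.

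The method has three limitations. First, the variance guarantee needs an upper bound on $\gamma$. For bounded weightings, underestimating it introduces no bias, but may greatly increase the variance. Second, (2) concerns all functions of the output, including indicators of rare events. Theorem 10 relaxes this condition only asymptotically, at fixed $\theta$, and for weightings of the form (10). In particular, we do not claim a speed-up for the noise-free synthetic likelihood experiment of Prescott, Warne and Baker (2021). Third, like the batch weighting, the product weighting can be negative, so it cannot be used directly in a Metropolis–Hastings acceptance ratio.

Finally, Theorem 8 is a worst-case result. For a particular weighting, it may be better to correct groups of intermediate size, or to allow $\kappa>1$ when high-order interactions are weak. Learning these choices during inference is a natural subject for further work.

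## Appendix A: Analytical results

### A.1 Theorem 5

The random measures below are finite linear combinations of probability kernels, with bounded coefficients.

**Lemma 14.** *Let $\zeta_1,\dots,\zeta_j$ be independent random complex measures such that $\mathbf E|\zeta_k[a]|^2\le\lambda f_{\rm hi}[|a|^2]$ for every bounded complex $a$. Then, for every bounded $\psi$ on $\mathcal Y^j$,*

$$\mathbf E\big|(\zeta_1\otimes\cdots\otimes\zeta_j)[\psi]\big|^2\le\lambda^jf_{\rm hi}^{\otimes j}[|\psi|^2].$$

*Proof.* Condition on $\zeta_2,\dots,\zeta_j$, and apply the hypothesis to $a(y)=(\zeta_2\otimes\cdots\otimes\zeta_j)[\psi(y,\cdot)]$. The left-hand side is then at most $\lambda\int\mathbf E|a(y)|^2f_{\rm hi}(\mathrm dy)$. The result follows by induction on $j$. ∎

*Proof of Theorem 5.* Write $D=H_{\rm hi}-H_{\rm lo}$. Each summand of (5) has the form $H_{\rm hi}+(B/\mu-1)D$. The multiplier $B/\mu-1$ is independent of the latent states, with mean zero and variance $1/\mu-1$. Hence

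$$\mathrm{Var}(\xi[a])=\frac1n\Big(\mathrm{Var}(H_{\rm hi}[a])+\Big(\frac1\mu-1\Big)\mathbf E|D[a]|^2\Big). \tag{12}$$

By the law of total variance and (2), this is at most $\kappa\mathrm{Var}_{\rm hi}(a)$. Lemma 14 therefore applies to $\zeta_k=\xi_k-f_{\rm hi}$, with $\lambda=\kappa$.

First let $\omega$ be bounded. Take its Hoeffding decomposition, $\omega=\sum_{S\subseteq\{1,\dots,K\}}\omega_S$, under $f_{\rm hi}^{\otimes K}$. Each $\omega_S$ is bounded, depends only on the coordinates in $S$, and integrates to zero in each of them. Furthermore, $\omega_\emptyset=L_{\rm hi}$ and $v_{\rm hi}=\sum_{S\ne\emptyset}\|\omega_S\|_2^2$.

Since each $\xi_k$ has unit mass, the contribution of $\omega_S$ to $\omega_\otimes$ is

$$X_S=\Big(\bigotimes_{k\in S}\xi_k\Big)[\omega_S]=\Big(\bigotimes_{k\in S}\zeta_k\Big)[\omega_S].$$

For $k\in S$, the variable $X_S$ has conditional mean zero given all the $\zeta_i$ with $i\ne k$. Distinct $X_S$ are therefore orthogonal, and

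$$\mathrm{Var}(\omega_\otimes)=\sum_{S\ne\emptyset}\mathbf E(X_S^2)\le\sum_{S\ne\emptyset}\kappa^{|S|}\|\omega_S\|_2^2\le\kappa v_{\rm hi}.$$

For general $\omega$, truncate its values to $[-b,b]$ and let $b\to\infty$. The high-fidelity variances converge to $v_{\rm hi}$. By the integrability shown in Proposition 4, the product weightings converge almost surely and in mean. Fatou's lemma gives the result. ∎

### A.2 Theorem 8

*Proof of (a).* If $c_\gamma\ge c_{\rm hi}$, use one high-fidelity batch. Otherwise, $\sqrt{(1-\gamma)c_{\rm lo}}<(1-\sqrt\gamma)\sqrt{c_{\rm hi}}$, so that $\mu^\star<\sqrt\gamma/(1+\sqrt\gamma)<1$. Theorem 5 gives

$$\mathbf E(C)\mathrm{Var}(\omega_\otimes)\le K(c_{\rm lo}+\mu^\star c_{\rm hi})(1-\gamma+\gamma/\mu^\star)v_{\rm hi}=Kc_\gamma v_{\rm hi}.\qquad∎$$

*Proof of (b).* We use the sequential Cramér–Rao argument (Wolfowitz, 1947), and verify the necessary regularity directly.

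Let $\mathcal Y=\{-1,1\}$, and let $h(\cdot\mid x)$ have mean $x\in[-1,1]$. Take $\omega=K^{-1}\sum_k\mathbf I(y_k=1)$, so that $Kv_{\rm hi}\le1/4$. Suppose that an exact procedure satisfies (8) with constant $c$.

Fix $0<\gamma'<\gamma$. Let $x_{\rm lo}=e\sqrt{1-\gamma'}$ for a fair sign $e$, and let $x_{\rm hi}\in\{-1,1\}$ have conditional mean $x_{\rm lo}$. Its conditional variance is $\gamma'$. Every function on $\mathcal Y$ is affine, so the least constant in (2) is $\gamma'$.

We perturb this model by multiplying the probability of $e$, and the conditional probability of $x_{\rm hi}$, by

$$1+t\sqrt{c_{\rm lo}}\,e\qquad\text{and}\qquad1+t\sqrt{c_{\rm hi}/\gamma'}\,(x_{\rm hi}-x_{\rm lo}),$$

respectively. For small $|t|$, the perturbed model lies in $\mathcal M_\gamma$ by continuity. It has $\mathbf E_t(x_{\rm hi})=t\sqrt{c_{\gamma'}}$. Thus $W=\hat\omega-1/2$ satisfies

$$\mathbf E_t(W)=t\sqrt{c_{\gamma'}}/2. \tag{13}$$

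The probability that the procedure simulates at least once does not depend on $t$, and is positive by (13). So $\mathbf E_t(C)$ is bounded away from zero, and (8) implies that $\mathbf E_t(W^2)$ is bounded for small $|t|$.

The $j$th simulation has likelihood ratio $1+ts_j$ relative to $t=0$. Under $t=0$, the $s_j$ are uniformly bounded martingale differences. Their conditional variances are $c_{\rm lo}$, $c_{\rm hi}$ and $c_{\gamma'}$ for low-fidelity, coupled and uncoupled simulations, respectively. The number of simulations, $T$, has finite mean. Therefore $S=\sum_{j\le T}s_j$ satisfies

$$\mathcal I:=\mathbf E_0(S^2)=\mathbf E_0\sum_{j\le T}s_j^2\le\lambda\mathbf E_0(C),\qquad\lambda=\max\{1,c_{\gamma'}/c_{\rm hi}\}.$$

Let $Z_t=\prod_{j\le T}(1+ts_j)^{1/2}$, so that $Z_t^2$ is the likelihood ratio of the complete run. Using $\mathbf E_0(Z_t^2)=1$ and expanding each logarithm gives

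$$\mathbf E_0\big((Z_t-1)^2\big)+2\mathbf E_0(Z_t-1-\log Z_t)=-\mathbf E_0(\log Z_t^2)=t^2\mathcal I/2+O(|t|^3).$$

As $t\to0$, we have $(Z_t-1)/t\to S/2$ almost surely. Also, the non-negative variables $2(Z_t-1-\log Z_t)/t^2$ converge to $S^2/4$. Applying Fatou's lemma to the latter gives

$$\limsup_{t\to0}\mathbf E_0\big((Z_t-1)^2\big)/t^2\le\mathcal I/4.$$

It follows that $(Z_t-1)/t\to S/2$ in $L^2$. Meanwhile, $W(Z_t+1)$ is bounded in $L^2$ and converges almost surely, hence weakly, to $2W$. Thus

$$\frac{\mathbf E_t(W)}t=\mathbf E_0\Big(W(Z_t+1)\frac{Z_t-1}t\Big)\longrightarrow\mathbf E_0(WS).$$

By (13) and Cauchy–Schwarz, $c_{\gamma'}/4\le\mathrm{Var}_0(\hat\omega)\,\mathcal I\le\lambda c/4$. Hence $c\ge\min\{c_{\gamma'},c_{\rm hi}\}$. Letting $\gamma'\uparrow\gamma$ completes the proof. ∎

### A.3 Theorem 10

*Proof.* The cost is immediate. Since $g_1$ is bounded, the mean follows from Proposition 4. The two terms of (11) are independent, so we treat their variances separately.

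The density of $Z$ is at most $\phi$, so $\mathbf E\big((g-g_1)^2(u+Z)\big)\le\phi\delta^2$. By the central limit theorem, the second term of (11) has limiting second moment at most $\phi\delta$. Also, $\mathrm{Var}(g_1(u+Z))\le(\sqrt v+\delta\sqrt\phi)^2$. It remains to show that the limiting variance of the first term is at most $\kappa\mathrm{Var}(g_1(u+Z))$.

Write $g_1(z)=\int e^{\mathrm it\cdot z}\hat g_1(t)\,\mathrm dt$, where $\hat g_1$ is bounded and compactly supported. With $a_t=\exp(\mathrm it\cdot(s-\bar s_{\rm hi})/\sqrt K)$, we have

$$(\omega_1)_\otimes=\int\hat g_1(t)e^{\mathrm it\cdot u_K}U_t\,\mathrm dt,\qquad U_t=\prod_k\xi_k[a_t].$$

The calculation in (12), together with (9), shows that the covariance $\Sigma_\xi$ of $\xi[s]$ satisfies $\Sigma_\xi\preceq\kappa\Sigma$.

Now $\sqrt K(\xi[a_t]-1)$ converges to $\mathrm it\cdot(\xi[s]-\bar s_{\rm hi})$. It is dominated by the square-integrable variable $\|t\|\,|\xi|\big[\|s-\bar s_{\rm hi}\|\big]$. Hence $K$ times the Hermitian covariance of $\xi[a_t]$ and $\xi[a_{t'}]$ converges to $t^T\Sigma_\xi t'$, and is uniformly bounded on compact sets. Since $f_{\rm hi}[a_t]=1-t^T\Sigma t/(2K)+o(1/K)$ and $|f_{\rm hi}[a_t]|\le1$, independence gives

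$$\mathrm{Cov}(U_t,U_{t'})\longrightarrow e^{-(t^T\Sigma t+t'^T\Sigma t')/2}\big(e^{t^T\Sigma_\xi t'}-1\big),$$

boundedly on compact sets. Integrating and expanding the last exponential,

$$\mathrm{Var}((\omega_1)_\otimes)\longrightarrow\sum_{j\ge1}\frac{\langle M_j,\Sigma_\xi^{\otimes j}M_j\rangle}{j!},\qquad M_j=\int\hat g_1(t)e^{\mathrm it\cdot u-t^T\Sigma t/2}\,t^{\otimes j}\,\mathrm dt.$$

The covariance of $e^{\mathrm it\cdot Z}$ and $e^{\mathrm it'\cdot Z}$ is the limit above with $\Sigma$ in place of $\Sigma_\xi$. The same substitution in the series therefore gives $\mathrm{Var}(g_1(u+Z))$. The result follows because $\Sigma_\xi^{\otimes j}\preceq\kappa^j\Sigma^{\otimes j}\preceq\kappa\Sigma^{\otimes j}$. ∎

### A.4 Theorem 11

*Proof.* Take $n=32$. For complex $t$, let $\xi(t)$ be (5) with $tB_i/\mu$ in place of $B_i/\mu$. Define the random polynomial

$$F_\mu(t)=\big(\xi_1(t)\otimes\cdots\otimes\xi_K(t)\big)[\omega].$$

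Let $F_1$ be an independent polynomial constructed with $\mu=1$. Both have mean $((1-t)f_{\rm lo}+tf_{\rm hi})^{\otimes K}[\omega]$.

We first bound these polynomials on the circle $|t|=2$. Write a bounded function as $a=c+a_0$, where $c$ is constant, $f_{\rm hi}[a_0]=0$ and $f_{\rm hi}[|a_0|^2]=\sigma^2$. By (3),

$$|\mathbf E(\xi(t)[a])|=|c+(1-t)f_{\rm lo}[a_0]|\le|c|+3\sigma\sqrt\chi.$$

Each of the $32$ terms averaged in $\xi(t)[a_0]$ is $H_{\rm hi}[a_0]+(tB/\mu-1)D[a_0]$. Since $\gamma\le\mu$, its $L^2$ norm is at most $\sigma+(1+2/\sqrt\mu)\sigma\sqrt\gamma\le4\sigma$. Thus $\mathrm{Var}(\xi(t)[a])\le\sigma^2/2$. By Cauchy–Schwarz,

$$\mathbf E|\xi(t)[a]|^2\le(1+18\chi)\Big(|c|^2+\frac{\sigma^2}2\Big)+\frac{\sigma^2}2\le(1+18\chi)f_{\rm hi}[|a|^2].$$

Lemma 14 now gives $\|F(t)\|_2\le e^{9K\chi}$ on the circle, for both $F=F_\mu$ and $F=F_1$.

Next, we extrapolate to $t=1$. Set $m=\lceil13K\chi+\log_2(1/(\mu\delta))\rceil$ and, for $j=0,\dots,m$, put

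$$t_j=\frac{j\mu}m,\qquad b_j=\prod_{i\ne j}\frac{1-t_i}{t_j-t_i}.$$

These Lagrange coefficients satisfy

$$\sum_j|b_j|\le\sum_j\frac{(m/\mu)^m}{j!(m-j)!}\le\Big(\frac{2e}\mu\Big)^m=:A.$$

By the residue theorem, the extrapolation error is

$$\mathcal EF:=F(1)-\sum_jb_jF(t_j)=\frac1{2\pi\mathrm i}\oint_{|t|=2}\frac{F(t)}{t-1}\prod_{j=0}^m\frac{1-t_j}{t-t_j}\,\mathrm dt.$$

Each factor in the product has modulus at most $1/2$. Since $e^9<2^{13}$, Minkowski's inequality gives $\|\mathcal EF\|_2\le2^{-m}e^{9K\chi}\le\mu\delta$.

With an independent $B\sim\mathrm{Bernoulli}(\mu)$, consider

$$W=\sum_jb_jF_\mu(t_j)+\frac B\mu\,\mathcal EF_1,$$

where the simulations defining $F_1$ are made only if $B=1$. The simulation counts are as stated. The two polynomials have the same mean, so $\mathbf E(W)=L_{\rm hi}$ for every model. The first term of $W$ equals $\omega_\otimes-\mathcal EF_\mu$, and $\kappa\le1/16$. Theorem 5 therefore gives

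$$\mathrm{Var}(W)\le v_{\rm hi}/8+2\mu^2\delta^2+\mu\delta^2\le v_{\rm hi}+3\delta^2.$$

Finally, note that $\xi(t)$ is a probability measure for $0\le t\le\mu$. Thus each of the $2m+3$ values $F_\mu(t_j)$, $F_1(t_j)$ and $F_1(1)$ is the mean of $\omega$ under a product of known mixtures of observation kernels. Replace each by an average of $R=\lceil A^2/(\mu\delta^2)\rceil$ conditionally independent evaluations. This needs no further latent simulations and preserves the mean. It adds at most

$$\frac1{4R}\Big(A^2+\frac{1+A^2}\mu\Big)\le\delta^2$$

to the variance. The number of evaluations is at most $(2m+3)R$, which satisfies the stated bound. ∎

### A.5 Theorem 12

We use the inequality of Hoeffding (1963). A sum of at most $K$ independent variables in $[-1,1]$ deviates from its mean by $z$ or more, in a given direction, with probability at most $e^{-z^2/(2K)}$.

*Proof of (a).* Let $\mathcal Y=\{1,\dots,V\}\times\{-1,1\}$, where $V\ge K^2/\varrho$. Each $\sigma\in\{-1,1\}^V$ defines a model. The low-fidelity output is a uniformly chosen label and sign, $(l,e)$. The coupled high-fidelity simulation overwrites $e$ by $\sigma_l$ with probability $p$, and otherwise leaves it unchanged.

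Let $d_a$ be the average of $(a(l,1)-a(l,-1))^2$ over labels. The left-hand side of (2) equals $pd_a/2$. Conditioning on the label gives $\mathrm{Var}_{\rm hi}(a)\ge(1-p^2)d_a/4$. The discrepancy is therefore at most $2p/(1-p^2)\le3p$. Directly,

$$\chi=\frac12\Big(\frac1{1+p}+\frac1{1-p}\Big)-1=\frac{p^2}{1-p^2}.$$

Let $A_\sigma$ be the set of batches that have distinct labels and satisfy $\sum_ke_k\sigma_{l_k}\ge(1-\beta)Kp$. We pair each model with both $\omega=0$ and $\omega=\mathbf I_{A_\sigma}$. At high fidelity, the $e_k\sigma_{l_k}$ are independent signs of mean $p$, and a repeated label has probability at most $\varrho$. Hence the second weighting has $L_{\rm hi}\ge1-2\varrho$, and both have $v_{\rm hi}\le2\varrho$. ∎

*Proof of (b).* We may generate each uncoupled simulation as a coupled pair. Draw $\sigma$ uniformly and run the procedure with $\omega=0$. Add to its history a record of which simulations performed an overwrite, and call their labels *revealed*. Given this history, the unrevealed $\sigma_l$ are independent fair signs.

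By Markov's inequality, the run uses at most $(\alpha+\beta)K$ high-fidelity simulations with probability at least $\beta$. The successive overwrite indicators are independent. Among the first $\lfloor(\alpha+\beta)K\rfloor$ of them, there are more than $(\alpha+2\beta)Kp$ overwrites with probability at most $\varrho$.

Consider an evaluation made while at most $(\alpha+2\beta)Kp$ labels are revealed. For its argument to lie in $A_\sigma$, the labels must be distinct, and the unrevealed labels must contribute at least

$$(1-\alpha-3\beta)Kp=\beta Kp$$

to the sum. This has conditional probability at most $\varrho$. So, with probability at least

$$\beta-\varrho-\varrho^{1/2}\ge\beta/2, \tag{14}$$

no evaluation lies in $A_\sigma$.

On this event, a run with $\omega=\mathbf I_{A_\sigma}$ and the same random numbers returns the same answer. The squared errors of the two runs then sum to at least $(1-2\varrho)^2/2$. Averaged over the family, the mean squared error is at least $\beta(1-2\varrho)^2/8$. This exceeds $\beta/10$ because $\varrho\le1/256$. ∎

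### A.6 Corollary 13

*Proof.* Take a model and weighting $\omega$ from Theorem 12. The first stage produces its batch, $\mathbf y$. Given $\mathbf y$, a second-stage simulation produces a fair sign at low fidelity. At high fidelity, this sign is overwritten by $+1$ with probability $p\,\omega(\mathbf y)$. The discrepancy is at most $3p$, by the preceding calculation.

The known weighting is the indicator that the $K$ second-stage signs sum to at least $Kp/2$. Since $e^{-Kp^2/8}\le\varrho$, its mean is at most $\varrho$ when $\omega=0$, and at least $1-3\varrho$ when $\omega=\mathbf I_{A_\sigma}$. This proves (a).

Each second-stage high-fidelity simulation can be generated from one evaluation of $\omega$. A run with at most $(\alpha+\beta)K$ high-fidelity simulations therefore needs at most $K$ evaluations. The proof of Theorem 12(b) applies with $\beta-\varrho-K\varrho$ in place of (14), and gives an average mean squared error of at least

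$$(\beta-\varrho-K\varrho)(1-4\varrho)^2/4.$$

This tends to $\beta/4$ as $K\to\infty$, which proves (b). ∎
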